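# A Short Completeness Proof for Temporal Deontic STIT Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that van Berkel and Lyon's temporal deontic STIT logic $\mathsf{TDS}$ is sound and complete for its relational frames. The number of agents is any $n\ge1$, and the grand coalition operator is read, as they intend, as a normal modality. One tree construction supplies all worlds of the model. Choices and obligations are then defined from finitely many formulae, so no frame condition needs a construction of its own. An explicit two-valued utility function carries completeness over to utilitarian frames in which utilities are assigned to worlds. We also show that, for two agents, the canonical model of the original proof violates independence of agents. The new argument thus closes a gap as well.

**Keywords:** STIT logic · Deontic logic · Temporal logic · Completeness · Irreflexivity rule

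## 1 Introduction

What an agent ought to do depends on the choices open to it, and these change over time. STIT logic, the logic of "seeing to it that", has been developed to treat both obligation [9,13] and time [11]. Van Berkel and Lyon [2] joined the two strands in the logic $\mathsf{TDS}$. Their main theorem states that $\mathsf{TDS}$ is sound and complete for a class of relational frames, and from it they derive completeness for a utilitarian semantics.

The difficulty is that no moment may lie in its own future. Following Gabbay, Hodkinson and Reynolds [7] and Lorini [11], the proof in [2] secures this by restricting the canonical model to *IRR-theories*. These are maximally consistent sets that contain a name for the end of every chain of diamonds. After the restriction, existential frame conditions have to be recovered by producing further IRR-theories. The argument uses five such existence results [2, Lem. 2–6], and refers to [11] for the proofs of three of them. Later completeness proofs for related systems concern the atemporal language [12], or discrete time with "next" and "until" and no past operator [14]. They do not cover $\mathsf{TDS}$.

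This paper makes three contributions. First, after recalling the logic (Sec. 2), we prove completeness with a single construction (Sec. 3). Two observations remove the need for the others:

- *No choice between undivided histories* holds in every set of named maximally consistent sets that has witnesses for its diamonds, because a name occurs at most once on a history.
- If choices are distinguished by finitely many formulae only, then each choice is described by one formula. *Independence of agents* and *ought implies can* then ask only for a witness to one $\Diamond$-formula.

The resulting model is countable and gives each agent finitely many choices at each moment. Second, we show that the original model cannot be kept: for two agents, Lemma 4 of [2] is false as stated (Proposition 1). Last, we replace the long case analysis for utilitarian models by a direct computation of the dominance order (Sec. 4). From the literature we use only textbook facts on normal modal logics [3], and first-order compactness for the extension to infinite sets of formulae.

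The tools have earlier sources. The irreflexivity rule is due to Gabbay [5], and the use of converse modalities to insert names at any depth comes from [6,15]; see also [3, Sec. 4.7]. Our tree is a step-by-step construction in the tradition of [4] and [3, Sec. 4.6], with finite labels. Moving its root is the residuation step of nested sequent calculi for tense logic [8,10]. Our definition of choices is a filtration applied to relations while the worlds are left unidentified. Filtrations of STIT models appear in, e.g., [1,14]. What we add is the combination of these tools that makes the separate existence results unnecessary.

## 2 The Temporal Deontic STIT Logic TDS

In this section, we fix the language, frames and axioms, all taken from [2], whose labels we keep.

**Definition 1 (Language).** Fix $Ag=\{1,\dots,n\}$ with $n\ge 1$ and a countably infinite set $Var$ of variables. Formulae are generated by
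$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi\qquad(p\in Var,\ i\in Ag).$$
The duals of the six kinds of box are written $\Diamond,\langle i\rangle,\langle Ag\rangle,\mathsf F,\mathsf P,\ominus_i$. We abbreviate
$$name(p):=\Box\neg p\wedge\Box(\mathsf Gp\wedge\mathsf Hp).$$

**Definition 2 (Frames and Models).** A *$\mathsf{TDS}$-frame* is a non-empty set $W$ with a binary relation $R_{[\alpha]}$ for each box $[\alpha]$. We write $R(w)=\{v\mid Rwv\}$. The relations $R_\Box,R_{[i]},R_{[Ag]}$ are equivalences, $R_{\mathsf G}$ is transitive and serial, $R_{\mathsf H}$ is its converse, and the following hold for all agents and worlds.

- **(C1)** $R_{[i]}\subseteq R_\Box$.
- **(C2)** If $u_1,\dots,u_n$ are pairwise $R_\Box$-related, then $\bigcap_iR_{[i]}(u_i)\ne\emptyset$.
- **(C3)** $R_{[Ag]}\subseteq\bigcap_iR_{[i]}$.
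- **(T4)** If $u,v\in R_{\mathsf G}(w)$, then $R_{\mathsf G}uv$, $u=v$ or $R_{\mathsf G}vu$.
- **(T5)** If $u,v\in R_{\mathsf H}(w)$, then $R_{\mathsf H}uv$, $u=v$ or $R_{\mathsf H}vu$.
- **(T6)** If $R_{\mathsf G}wu$ and $R_\Box uv$, then $R_{[Ag]}wz$ and $R_{\mathsf G}zv$ for some $z$.
- **(T7)** $R_\Box\cap R_{\mathsf G}=\emptyset$.
- **(D8)** $R_{\otimes_i}\subseteq R_\Box$.
- **(D9)** Some $v\in R_\Box(w)$ has $R_{[i]}(v)\subseteq R_{\otimes_i}(w)$.
- **(D10)** If $u,v\in R_\Box(w)$, then $R_{\otimes_i}(u)\subseteq R_{\otimes_i}(v)$.
- **(D11)** If $R_{\otimes_i}wv$, then some $u\in R_\Box(w)$ has $v\in R_{[i]}(u)\subseteq R_{\otimes_i}(w)$.

A *$\mathsf{TDS}$-model* $M$ adds a valuation $V:Var\to\mathcal P(W)$. Satisfaction is that of Kripke semantics: $M,w\models[\alpha]\phi$ iff $M,v\models\phi$ for all $v\in R_{[\alpha]}(w)$.

The classes of $R_\Box$ are called *moments*, and those of $R_{[i]}$ are the *choices* of $i$. Condition (C2) is independence of agents, and (T6) is no choice between undivided histories. Given the other conditions, (D8)–(D11) together say exactly this:

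- **(D)** $R_{\otimes_i}(w)$ is a non-empty union of choices of $i$ in the moment of $w$, and it depends only on that moment.

We call the choices in this union *ideal*.

**Definition 3 (Axiomatization).** $\mathsf{TDS}$ has the following axiom schemes and rules.

| | |
|---|---|
| A0 | propositional tautologies |
| A1–A9 | the S5 schemes K, T, 5 for each of $\Box$, $[i]$, $[Ag]$ |
| A10 | $\bigwedge_i\Diamond[i]\phi_i\to\Diamond\bigwedge_i[i]\phi_i$ |
| A11 | $\bigwedge_i[i]\phi_i\to[Ag]\bigwedge_i\phi_i$ |
| A12, A17, A20 | the scheme K for $\otimes_i$, $\mathsf G$, $\mathsf H$, respectively |
| A13 | $\Box\phi\to([i]\phi\wedge\otimes_i\phi)$ |
| A14 | $\otimes_i\phi\to\Diamond[i]\phi$ |
| A15 | $\Diamond{\otimes_i}\phi\to\Box{\otimes_i}\phi$ |
| A16 | $\Box([i]\phi\to[i]\psi)\to(\otimes_i\phi\to\otimes_i\psi)$ |
| A18, A19 | $\mathsf G\phi\to\mathsf{GG}\phi$ and $\mathsf G\phi\to\mathsf F\phi$ |
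| A21, A22 | $\phi\to\mathsf{GP}\phi$ and $\phi\to\mathsf{HF}\phi$ |
| A23 | $\mathsf{FP}\phi\to\mathsf P\phi\vee\phi\vee\mathsf F\phi$ |
| A24 | $\mathsf{PF}\phi\to\mathsf P\phi\vee\phi\vee\mathsf F\phi$ |
| A25 | $\mathsf F\Diamond\phi\to\langle Ag\rangle\mathsf F\phi$ |
| R0, R1 | modus ponens, and necessitation for $\Box,\mathsf G,\mathsf H$ |
| R2 | from $\vdash name(p)\to\phi$ infer $\vdash\phi$, if $p$ does not occur in $\phi$ |

A set of formulae is *consistent* if no conjunction of finitely many of its members has a provable negation.

Two points of reading should be noted. We have corrected the misprinted indices of A10. Also, [2] treats $[Ag]$ as a normal S5 modality without listing its necessitation rule. Accordingly, we allow repeated conjuncts to be dropped in A11, so that $\bigwedge_i[i]\phi\to[Ag]\phi$ is an instance. Adding $[Ag]$ to R1 instead gives the same theorems.

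We shall use three derived schemes:

- **(a)** $\vdash\Box\phi\to[Ag]\phi$, by A13 and A11. With A13 and R1, this gives necessitation for every box, so all boxes are normal.
- **(b)** $\vdash\otimes_i\phi\to\otimes_i[i]\phi$, by A16 and the S5 theorem $[i]\phi\to[i][i]\phi$.
- **(c)** $\vdash name(p)\to\Box\,name(p)$, by S5 for $\Box$.

## 3 Soundness and Completeness of TDS

In this section, we prove the main theorem. The completeness argument is given here in full. The routine proof of Theorem 1 and the counterexample behind Proposition 1 are in App. A.

**Theorem 1 (Soundness).** *Every theorem of $\mathsf{TDS}$ is valid on all $\mathsf{TDS}$-frames.*

For completeness, we first build the worlds, then check the temporal conditions, and last define choices and obligations. Call $\Box,[Ag],\mathsf G,\mathsf H$ and their duals *basic*. For a basic box $[\alpha]$ and maximally consistent sets (MCSs) $w,v$, we use the canonical relation
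$$R_{[\alpha]}wv\quad\text{iff}\quad\psi\in v\text{ whenever }[\alpha]\psi\in w.$$
Equivalently, $\langle\alpha\rangle\psi\in w$ whenever $\psi\in v$. As usual [3, Ch. 4], the S5 axioms make $R_\Box$ and $R_{[Ag]}$ equivalences, A18 makes $R_{\mathsf G}$ transitive, and A21 and A22 make $R_{\mathsf H}$ its converse. These properties are universal, so they hold on every set of MCSs.

**Definition 4 (Named and Saturated Sets).** A set $W$ of MCSs is *named* if each member contains $name(p)$ for some $p$. It is *saturated* if, whenever $\langle\alpha\rangle$ is basic and $\langle\alpha\rangle\psi\in w\in W$, there is a $v\in W$ with $R_{[\alpha]}wv$ and $\psi\in v$.

**Lemma 1 (Tree Lemma).** *Every consistent formula $\phi$ belongs to a member of a countable, named, saturated set of MCSs.*

*Proof.* Each basic diamond $D$ has a converse $D^-$: the diamonds $\mathsf F$ and $\mathsf P$ are converse to each other, while $\Diamond$ and $\langle Ag\rangle$ are their own converses. We have
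$$\beta\wedge D\gamma\text{ is consistent}\quad\text{iff}\quad\gamma\wedge D^-\beta\text{ is consistent}.\tag{1}$$
Indeed, $\vdash\gamma\to\neg D^-\beta$ yields $\vdash D\gamma\to D\neg D^-\beta$, and $\vdash D\neg D^-\beta\to\neg\beta$ holds by A21, A22 or S5. The other direction is symmetric.

A *network* $T$ is a finite undirected tree whose nodes are natural numbers. Each node $x$ carries a finite non-empty set $\ell(x)$ of formulae. Each ordered pair of adjacent nodes carries a basic diamond $D_{xy}$, with $D_{yx}=D_{xy}^-$. The formula describing $T$ from $x$ is defined by recursion on the size of $T$:
$$T(x):=\bigwedge\ell(x)\ \wedge\bigwedge_{y\text{ adjacent to }x}D_{xy}\,T_y(y),$$
where $T_y$ is the component of $y$ after $x$ is deleted.

Cutting an edge $xy$ leaves two networks $A\ni x$ and $B\ni y$. Up to the arrangement of conjuncts, $T(x)$ is $A(x)\wedge D_{xy}B(y)$ and $T(y)$ is $B(y)\wedge D_{yx}A(x)$. By (1) and connectedness, if $T(x)$ is consistent for one node $x$, then it is consistent for all. In that case we call $T$ *consistent*.

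A change at a node $x$ can therefore be checked on $T(x)$ alone. The following steps keep a network consistent.

1. *Add a suitable one of $\psi,\neg\psi$ to $\ell(x)$.* One of $T(x)\wedge\psi$ and $T(x)\wedge\neg\psi$ is consistent.
2. *Add $name(p)$ to $\ell(x)$, with $p$ not occurring in $T(x)$.* If $\vdash name(p)\to\neg T(x)$, then $\vdash\neg T(x)$ by R2.
3. *For each basic $D$ with $D\psi\in\ell(x)$, attach to $x$ a new leaf $y$ with $\ell(y)=\{\psi\}$ and $D_{xy}=D$.* This only repeats conjuncts of $T(x)$.

Start from a single node labelled $\{\phi\}$. Run through a list in which every pair $(x,\psi)$ of a number and a formula occurs infinitely often, and perform steps 1–3 whenever $x$ is already a node. For each node $x$ that ever appears, let $w_x$ be the union of its successive labels. Let $W$ be the set of all $w_x$.

Every finite subset of $w_x$ lies in a label of a consistent network, so $w_x$ is consistent. It is an MCS by step 1, and it contains a name by step 2. If $D_{xy}=\langle\alpha\rangle$, then $R_{[\alpha]}w_xw_y$. For otherwise, at some stage $[\alpha]\theta\in\ell(x)$ and $\neg\theta\in\ell(y)$ for some $\theta$, and then $T(x)$ implies the inconsistent formula $[\alpha]\theta\wedge\langle\alpha\rangle\neg\theta$. Hence step 3 makes $W$ saturated. ∎

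No further worlds will be constructed.

**Lemma 2 (Temporal Properties).** *On any named, saturated set $W$ of MCSs, $R_{\mathsf G}$ is serial and (T4)–(T7) hold.*

*Proof.* By A19, every MCS contains $\mathsf F\top$, so saturation gives seriality.

**(T4), (T5).** Suppose that $u\ne v$ and that neither $R_{\mathsf G}uv$ nor $R_{\mathsf H}uv$. Then there are $\theta_1,\theta_2,\theta_3\in v$ with $\mathsf P\theta_1,\theta_2,\mathsf F\theta_3\notin u$. Their conjunction $\theta$ lies in $v$, and $\mathsf P\theta\vee\theta\vee\mathsf F\theta\notin u$. If $u,v\in R_{\mathsf G}(w)$, then $\mathsf{PF}\theta\in u$, contradicting A24. If $u,v\in R_{\mathsf H}(w)$, then $\mathsf{FP}\theta\in u$, contradicting A23.

**(T7).** Since $name(p)$ implies both $\mathsf Gp$ and $\neg p$,
$$\text{if }R_{\mathsf G}wu,\text{ then }w\text{ and }u\text{ do not both contain }name(p).\tag{2}$$
But if $R_\Box wu$, then $w$ and $u$ share a name by (c).

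**(T6).** Let $R_{\mathsf G}wu$ and $R_\Box uv$, and fix $name(p)\in w$. Take any $\psi$ with $[Ag]\psi\in w$ and put $\theta:=name(p)\wedge\psi$. By (a) and (c), $[Ag]\theta\in w$.

We claim that $\mathsf P\theta\in v$. Otherwise $\mathsf H\neg\theta\in v$, and so $\mathsf F\Diamond\mathsf H\neg\theta\in w$. Then A25 gives $\langle Ag\rangle\mathsf{FH}\neg\theta\in w$, and A21 gives $\langle Ag\rangle\neg\theta\in w$, a contradiction.

By saturation, some $z_\psi\in R_{\mathsf H}(v)$ contains $name(p)$ and $\psi$. By (T5) and (2), at most one member of $R_{\mathsf H}(v)$ contains $name(p)$. So every $z_\psi$ equals $z:=z_\top$. Thus $z$ contains every $\psi$ with $[Ag]\psi\in w$, and we have $R_{[Ag]}wz$ and $R_{\mathsf G}zv$. ∎

Now fix a consistent formula $\phi$ and a set $W$ as in Lemma 1. Let $\Sigma$ be the set of subformulae of $\phi$. An *$i$-type* is a conjunction, in a fixed order, that selects one of $[i]\psi$ and $\neg[i]\psi$ for each $\psi\in\Sigma$. There are $2^{|\Sigma|}$ such types, and their disjunction is a tautology. Each MCS $w$ contains exactly one of them, which we denote by $t_i(w)$. By S5 for $[i]$,
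$$[i]\,t_i(w)\in w.\tag{3}$$

**Definition 5 (The Model $M_\phi$).** The model $M_\phi$ has domain $W$, the canonical relations for the basic boxes, the valuation $V(p)=\{w\in W\mid p\in w\}$, and
$$\begin{aligned}
R_{[i]}wv&\quad\text{iff}\quad R_\Box wv\text{ and }t_i(v)=t_i(w),\\
R_{\otimes_i}wv&\quad\text{iff}\quad R_\Box wv\text{ and }\ominus_it_i(v)\in w.
\end{aligned}$$

**Lemma 3 (Witnesses).** *For every box $[\alpha]$ and formula $\psi$, if $\langle\alpha\rangle\psi\in w\in W$, then $\psi\in v$ for some $v\in W$ with $R_{[\alpha]}wv$.*

*Proof.* For basic boxes this is saturation. If $\langle i\rangle\psi\in w$, then $\langle i\rangle(t\wedge\psi)\in w$ for $t=t_i(w)$, by (3). If $\ominus_i\psi\in w$, then $\ominus_i(t\wedge\psi)\in w$ for some $i$-type $t$, because $\ominus_i$ distributes over finite disjunctions.

In either case A13 gives $\Diamond(t\wedge\psi)\in w$. Saturation yields $v\in R_\Box(w)$ with $t_i(v)=t$ and $\psi\in v$. By Definition 5, this $v$ is as required. ∎

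**Lemma 4 (Choice and Deontic Properties).** *$M_\phi$ is a $\mathsf{TDS}$-model.*

*Proof.* By definition, $R_{[i]}$ is an equivalence satisfying (C1). In view of Lemma 2, it remains to check (C2), (C3) and (D).

**(C2).** Let $u_1,\dots,u_n$ lie in one moment. By (3), $\Diamond[i]t_i(u_i)\in u_1$ for every $i$. By A10 and saturation, some $v$ in that moment contains every $[i]t_i(u_i)$, and hence every $t_i(u_i)$. So $v\in\bigcap_iR_{[i]}(u_i)$.

**(C3).** Let $R_{[Ag]}wv$. Then $R_\Box wv$ by (a). By (3) and A11, $[Ag]\bigwedge_it_i(w)\in w$, so $t_i(v)=t_i(w)$ for every $i$.

**(D).** By definition, $R_{\otimes_i}(w)$ is a union of choices of $i$ in the moment of $w$. Since $\Diamond[i]\bot$ is refutable, A14 gives $\ominus_i\top\in w$, so the union is non-empty by Lemma 3. By A15, the worlds of a moment contain the same formulae $\otimes_i\psi$, and hence the same formulae $\ominus_i\psi$. So the union depends only on the moment. ∎

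**Lemma 5 (Truth Lemma).** *For all $\chi\in\Sigma$ and $w\in W$, we have $M_\phi,w\models\chi$ iff $\chi\in w$.*

*Proof.* We use induction on $\chi$. The atomic and Boolean cases are immediate. Let $\chi=[\alpha]\psi$, so that $\psi\in\Sigma$. If $\chi\notin w$, then $\langle\alpha\rangle\neg\psi\in w$, and Lemma 3 with the induction hypothesis gives $M_\phi,w\not\models\chi$.

Suppose that $\chi\in w$ and $R_{[\alpha]}wv$. By the induction hypothesis it suffices to show $\psi\in v$.

- For a basic box, this is the definition of $R_{[\alpha]}$.
- For $[i]$, the formula $[i]\psi$ is a conjunct of $t_i(w)=t_i(v)$, so $\psi\in v$.
- For $\otimes_i$, suppose $\psi\notin v$. Then $\neg[i]\psi$ is a conjunct of $t_i(v)$, so $\ominus_i\neg[i]\psi\in w$. But $\otimes_i[i]\psi\in w$ by (b), a contradiction. ∎

**Theorem 2 (Completeness).** *Every consistent formula $\phi$ is satisfiable in a $\mathsf{TDS}$-model. The model can be taken countable, with at most $2^{|\Sigma|}$ choices for each agent $i\in Ag$ at each moment, where $\Sigma$ is the set of subformulae of $\phi$.*

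*Proof.* By Lemmas 1, 4 and 5, $M_\phi$ is such a model. ∎

**Corollary 1 (Strong Completeness).** *Every consistent set of formulae is satisfiable in a $\mathsf{TDS}$-model.*

*Proof.* Each finite subset is satisfiable by Theorem 2. The frame conditions are first-order, so the compactness theorem applies to them together with the standard translations of the formulae. ∎

We close the section by comparing $M_\phi$ with the model of [2]. There, an MCS $\Gamma$ is an *IRR-theory* if it contains a name and, for every formula
$$\langle\alpha_1\rangle(\phi_1\wedge\langle\alpha_2\rangle(\phi_2\wedge\dots\wedge\langle\alpha_k\rangle\phi_k)\dots)\tag{4}$$
in $\Gamma$, it also contains the result of replacing $\phi_k$ by $\phi_k\wedge name(q)$, for some $q$. The model consists of all IRR-theories, with the canonical relation for *every* box. Lemma 4 of [2] asserts that this model satisfies (C2).

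**Proposition 1.** *For $n=2$, the set of all IRR-theories with the canonical relations violates (C2).*

The reason is that a canonical choice is specified by infinitely many formulae, and two such specifications can jointly exclude every name for a future moment. In $M_\phi$, a combination of choices is specified by one formula, so saturation realizes it.

## 4 Transformations to Utilitarian Models

In this section, we obtain the results of [2, Sec. 4] on the dominance ought of Horty [9].

**Definition 6 ($\mathsf{TUS}$-Models).** A *$\mathsf{TUS}$-model* is defined like a $\mathsf{TDS}$-model, with a function $util:W\to\mathbb N$ in place of the relations $R_{\otimes_i}$ and conditions (D8)–(D11).

Fix an agent $i$ and a moment $m$. A *state* is a set $m\cap\bigcap_{k\ne i}R_{[k]}(x)$ with $x\in m$. For choices $K,L$ of $i$ in $m$, put
$$K\preceq L\quad\text{iff}\quad util(v)\le util(z)\text{ for all states }S\text{ and all }v\in K\cap S,\ z\in L\cap S.$$
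Write $K\prec L$ if $K\preceq L$ and $L\not\preceq K$, and let ${\uparrow}L:=\{L\}\cup\{L'\mid L\preceq L'\}$. A choice *guarantees* $\phi$ if $\phi$ is true throughout it. A choice $L$ is *$\phi$-safe* if every member of ${\uparrow}L$ guarantees $\phi$. For $w\in m$, the clause for obligation is:

> $w\models\otimes_i\phi$ iff for every choice $K$ of $i$ in $m$ that does not guarantee $\phi$, there is a $\phi$-safe $L$ with $K\prec L$.

This is clause $(7^*)$ of [2], with its items (ii) and (iii) combined into safety. By (C2), every state meets every choice of $i$ in $m$. It follows that $\preceq$ is transitive.

**Theorem 3 (Soundness).** *Every theorem of $\mathsf{TDS}$ is true at all worlds of all $\mathsf{TUS}$-models.*

*Proof.* The rules and the non-deontic axioms are treated as in Theorem 1. If $\Box\phi$ holds, then the clause for $\otimes_i\phi$ holds vacuously, which with (C1) gives A13. If $\otimes_i\phi$ holds, then any choice either guarantees $\phi$ or lies below one that does, which gives A14. The clause depends only on the moment, which gives A15. The antecedent of A16 says that every choice guaranteeing $\phi$ guarantees $\psi$. Then $\phi$-safe choices are $\psi$-safe, and A16 follows.

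For A12, assume $\otimes_i(\phi\to\psi)$ and $\otimes_i\phi$, and let $K$ fail to guarantee $\psi$. Then $K$ fails to guarantee one of $\phi\to\psi$ and $\phi$. Call that formula $\beta$ and the other $\gamma$. It suffices to find a choice strictly above $K$ that is both $\beta$-safe and $\gamma$-safe, since such a choice is $\psi$-safe.

Take a $\beta$-safe $L\succ K$. If $L$ is $\gamma$-safe, we are done. Otherwise some $L'\in{\uparrow}L$ fails to guarantee $\gamma$, and there is a $\gamma$-safe $L''\succ L'$. By transitivity, $K\prec L''$ and ${\uparrow}L''\subseteq{\uparrow}L$, so $L''$ is also $\beta$-safe. ∎

For completeness, [2] reasons about an arbitrary utility function subject to three criteria. It is quicker to pick one such function and compute its dominance order. Two-valued utilities are familiar from [9,13]. As in [2], ours are assigned to worlds and need not be constant along histories.

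**Theorem 4 (Transformation).** *Let $M$ be a $\mathsf{TDS}$-model. Put $util(w)=1$ if $w\in\bigcap_iR_{\otimes_i}(w)$, and $util(w)=0$ otherwise. The resulting $\mathsf{TUS}$-model satisfies the same formulae as $M$ at every world.*

*Proof.* Fix an agent $i$ and a moment. Call a state *good* if it lies in an ideal choice of every agent other than $i$. By (D) and (C2), a good state exists. For a choice $K$ of $i$ and a state $S$, the function $util$ is constant on the non-empty set $K\cap S$, with value $1$ exactly when $K$ is ideal and $S$ is good. Hence
$$K\preceq L\quad\text{iff}\quad K\text{ is not ideal or }L\text{ is ideal}.$$
So $K\prec L$ iff $L$ is ideal and $K$ is not. Moreover, for ideal $L$, the set ${\uparrow}L$ consists of exactly the ideal choices.

Now use induction on formulae, where only the case $\otimes_i\phi$ needs attention. In $M$, this formula says that all ideal choices guarantee $\phi$. If they do, then any ideal choice is $\phi$-safe and lies strictly above every choice not guaranteeing $\phi$, so the utilitarian clause holds. If some ideal choice does not guarantee $\phi$, then the clause fails, since nothing lies strictly above that choice. ∎

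**Corollary 2 (Completeness).** *Every consistent set of formulae is satisfiable in a $\mathsf{TUS}$-model with utilities in $\{0,1\}$. The theorems of $\mathsf{TDS}$, the formulae valid in all $\mathsf{TDS}$-models, and the formulae valid in all $\mathsf{TUS}$-models coincide.*

*Proof.* Combine Corollary 1 with Theorems 1, 3 and 4. ∎

## 5 Conclusion and Future Work

We proved that $\mathsf{TDS}$ is sound and complete for both semantics of [2]. The completeness argument uses the irreflexivity rule in one step of one construction, and it verifies all frame conditions on the worlds that this construction provides. Defining choices by finite types shortens the proof and also avoids the failure of independence recorded in Proposition 1.

Theorem 2 bounds the number of choices of each agent, but not the size of moments or the complexity of the temporal order. It therefore does not settle the question of decidability raised in [2]. Whether the bound can help to answer that question is a natural topic for further work.

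## A Proofs

**Theorem 1 (Soundness).** *Every theorem of $\mathsf{TDS}$ is valid on all $\mathsf{TDS}$-frames.*

*Proof.* This is the standard verification, as in [2]. The tautologies, the K schemes, R0 and R1 are sound on all Kripke frames. The S5 schemes hold for equivalence relations. Axioms A18, A19, A21 and A22 hold because $R_{\mathsf G}$ is transitive and serial with converse $R_{\mathsf H}$. Each of the following axioms is immediate from the condition below it.

| A11 | A13 | A14 | A15 | A23 | A24 | A25 |
|---|---|---|---|---|---|---|
| (C3) | (C1), (D8) | (D9) | (D10) | (T5) | (T4) | (T6) |

For A10, let $u_1,\dots,u_n$ be worlds of the current moment with $u_i\models[i]\phi_i$. The world $v$ given by (C2) lies in that moment and has $R_{[i]}(v)=R_{[i]}(u_i)$ for all $i$. So it satisfies every $[i]\phi_i$.

For A16, let $w$ satisfy $\Box([i]\phi\to[i]\psi)$ and $\otimes_i\phi$. By (D), every world in $R_{\otimes_i}(w)$ satisfies $[i]\phi$, hence $[i]\psi$, and hence $\psi$.

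For R2, suppose that $\phi$ is false at $w$ and does not contain $p$. Redefine $V(p):=W\setminus R_\Box(w)$. Then $\phi$ is still false at $w$, while $name(p)$ is true there by (T7). So $name(p)\to\phi$ is not valid. ∎

**Proposition 1.** *For $n=2$, the set of all IRR-theories with the canonical relations violates (C2).*

*Proof.* We take two IRR-theories from a concrete model. Its worlds are the triples $(a,b,s)$ with $a,b\in\mathbb N\cup\{\infty\}$ and $s\in\mathbb N$.

- The worlds with $s=0$ form one moment, and all other moments are singletons.
- Within a moment, $R_{[1]}$ is agreement on $a$, and $R_{[2]}$ is agreement on $b$.
- $R_{[Ag]}$ is the identity, and $R_{\otimes_i}=R_\Box$.
- $R_{\mathsf G}$ relates $(a,b,s)$ to the worlds $(a,b,s')$ with $s'>s$, and $R_{\mathsf H}$ is its converse.

This is a $\mathsf{TDS}$-frame. In particular, (T6) holds because every world with a predecessor is alone in its moment.

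List the variables as $r$ and $q_{m,s}$, for $m\in\mathbb N$ and $s\ge1$. Make $r$ false exactly at the worlds $(a,b,0)$. Make $q_{m,s}$ false exactly at the worlds $(a,b,s)$ with $\min(a,b)=m$. For every variable $q$, the formula $name(q)$ is then true exactly where $q$ is false. So every world satisfies a name, except the worlds $(\infty,\infty,s)$ with $s\ge1$.

Let $\Gamma_1$ and $\Gamma_2$ be the sets of formulae true at $(\infty,0,0)$ and $(0,\infty,0)$, respectively. They are MCSs by Theorem 1, they are canonically $R_\Box$-related, and both contain $name(r)$.

To see that $\Gamma_1$ is an IRR-theory, take a formula of the form (4) in $\Gamma_1$ and a path from $(\infty,0,0)$ witnessing it. If the last world of the path satisfies a name, we are done. Otherwise that world is $(\infty,\infty,s)$ with $s\ge1$. Choose an integer $N\ge1$ larger than the first index of every $q_{m,s'}$ in the formula. Exchanging $N$ and $\infty$ in the second coordinate is a frame automorphism that fixes $(\infty,0,0)$ and preserves the truth of the variables in the formula. It sends the path to a witnessing path ending at $(\infty,N,s)$, where $name(q_{N,s})$ holds. The argument for $\Gamma_2$ is symmetric.

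Suppose that an IRR-theory $\Delta$ is canonically $R_{[1]}$-related to $\Gamma_1$ and $R_{[2]}$-related to $\Gamma_2$. Since $\mathsf F\top\in\Delta$, we have $\mathsf F\,name(q)\in\Delta$ for some $q$. As $[1]\neg\mathsf F\,name(r)\in\Gamma_1$, the variable $q$ is some $q_{m,s}$.

Put $\theta:=\langle2\rangle\mathsf F\,name(q_{m+1,1})$. This formula is true at $(a,b,0)$ iff $b>m$, whereas $\mathsf F\,name(q)$ is true at $(\infty,b,0)$ iff $b=m$. Hence
$$[1](\mathsf F\,name(q)\to\neg\theta)\in\Gamma_1\qquad\text{and}\qquad[2]\theta\in\Gamma_2.$$
So $\Delta$ contains both $\neg\theta$ and $\theta$, a contradiction. ∎
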